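# FINITE TERMINATION OF TUY'S ROBUST ALGORITHM: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tuy's successive incumbent transcending algorithm minimizes a continuous increasing function over a box, under constraints that are differences of such functions. His theorem says that, with exhaustive bisection, the algorithm stops with an essential ε-optimal solution or establishes ε-essential infeasibility. We derive termination from one observation: when a small box is bisected, both halves are deleted at once. No count of incumbent changes and no convergence argument for trial points or bounds is needed. We also correct a boundary case of the printed incumbent update, which can return an isolated point. For Lipschitz constraint data and standard bisection, the same observation gives an iteration bound independent of the objective function.

**Key words:** *polynomial optimization, monotonic optimization, essential optimal solution, successive incumbent transcending, finite termination.*

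**Mathematics Subject Classification:** *90C26, 90C30, 90C57, 65K05*

## 1 Introduction

A polynomial program over a box in $\mathbb R^n_+$ can be given a monotonic form by separating the positive and negative coefficients and adding at most one variable. The resulting problem is

$$\min\{f(x)\mid g(x)\ge 0,\ x\in[a,b]\},\qquad g(x)=\min_{j=1,\dots,m}\{u_j(x)-v_j(x)\},\tag{Q}$$

where $f,u_j,v_j$ are continuous and increasing. Tuy [6] proposed the successive incumbent transcending (SIT) algorithm for (Q). His main theorem [6, Proposition 2] asserts that the algorithm is finite and that its output is correct.

The proof in [6] has two levels. Each new incumbent gains at least ε, so in an infinite run the incumbent eventually stays fixed. From then on every trial point has $g\le0$ and every selected bound is at least ε. Passing to the limit in the boxes, trial points and bounds gives a contradiction. The later presentations of the scheme known to us keep this division into an outer loop of improvements and a subproblem at a fixed objective level. See Matthiesen and Jorswieck [1, Section III], and Matthiesen et al. [2, Section III], whose Lemma 2 is adapted from Tuy's book [7, Proposition 7.14].

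We show that one level suffices. A small box that passes the bound test is feasible throughout. Since $f$ is increasing, the lower corner then solves the problem on that box exactly. The algorithm takes this corner as its incumbent unless the box is already useless, so the search tree ends at every small box. The argument concerns a single iteration and does not depend on how often or by how much the incumbent improves.

The ingredients are familiar. Optimization at a corner is the starting point of monotonic optimization [5]. Bounding a search tree through the size at which boxes are discarded is standard in geometric branch and bound, where the objective tolerance fixes that size (see Schöbel and Scholz [4]). Closest in spirit is Rashwan [3, Section 4.2], who obtains an iteration bound for a polyblock algorithm on an eroded feasible set, using the fact that a feasible best vertex ends the run. His algorithm and his notion of optimality differ from those treated here. The definitions and algorithm below are Tuy's, and the verification of the output is the usual branch and bound invariant. Our contribution is the termination argument and its consequences.

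Sections 2 and 3 give the definitions and the operations on boxes. Section 4 contains the algorithm and the proof. Section 5 draws two further conclusions, and Section 6 illustrates two points where the wording of [6] needs care. No result of [6] is assumed.

## 2 Essential Optimal Solution

Vectors are ordered componentwise, and $[p,q]=\{x\mid p\le x\le q\}$. A function $h$ is *increasing* if $x\le y$ implies $h(x)\le h(y)$. Throughout, $\varepsilon>0$, the box $[a,b]\subset\mathbb R^n$ has more than one point, and $f,u_j,v_j$ are continuous and increasing on it. They need not be polynomials.

A feasible point of (Q) is *nonisolated* if it is a limit of other feasible points. By continuity, every point with $g>0$ is nonisolated. A nonisolated feasible point $\bar x$ is an *essential ε-optimal solution* if

$$f(\bar x)-\varepsilon\le f(x)\quad\text{for all }x\in[a,b]\text{ with }g(x)\ge\varepsilon.\tag{1}$$

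The problem is *essentially infeasible* if it has no nonisolated feasible point, and *ε-essentially infeasible* if $g<\varepsilon$ on $[a,b]$.

## 3 Operations on Boxes

For a level $\gamma$ and a box $[p,q]\subset[a,b]$, put

$$B_\gamma=\{x\in[a,b]\mid f(x)\le\gamma,\ g(x)\ge0\},\qquad G(p,q)=\min_j\{u_j(q)-v_j(p)\}.$$

Call $[p,q]$ *admissible* if $f(p)\le\gamma$ and $G(p,q)\ge0$. On $[p,q]$ we have $f\ge f(p)$ and $g\le G(p,q)$, so every box meeting $B_\gamma$ is admissible.

### 3.1 Valid Reduction

The reduction of $M=[p,q]$ raises the lower corner and then lowers the upper corner:

$$\begin{aligned}
p'_i&=\inf\{t\in[p_i,q_i]\mid \text{the box }\{y\in[p,q]\mid y_i\le t\}\text{ is admissible}\},\\
q'_i&=\sup\{t\in[p'_i,q_i]\mid \text{the box }\{y\in[p',q]\mid y_i\ge t\}\text{ is admissible}\}.
\end{aligned}$$

We set $\operatorname{red}M=\emptyset$ if $[p,q]$ or $[p',q]$ is inadmissible, and $\operatorname{red}M=[p',q']$ otherwise. These are formulas (9)–(11) of [6], written in coordinates.

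If $x\in M\cap B_\gamma$, then $t=x_i$ qualifies in the first formula, so $x\in[p',q]$. It then qualifies in the second, so $x\in[p',q']$. Hence

$$M\cap B_\gamma\subset\operatorname{red}M\subset M,\qquad \operatorname{red}M=\emptyset\ \text{ if }f(p)>\gamma.\tag{2}$$

Any other reduction satisfying (2) would serve equally well.

### 3.2 Valid Bounds

A *valid bound* for $M=[p,q]$ is a number $\beta(M)$ such that

$$g(x)\le\beta(M)\ \text{ for all }x\in M\cap B_\gamma,\qquad \beta(M)\le G(p,q).\tag{3}$$

The number $G(p,q)$ is one choice. Every bound permitted in Step 1 of the algorithm in [6] satisfies (3).

## 4 The Robust Algorithm

As in [6, Section 5], the bisection rule is assumed to be *exhaustive*: every infinite chain of generated boxes, each obtained from the preceding one, shrinks to a point. An example is *standard bisection*, at the midpoint of a longest edge. We call the two pieces of any bisection *halves*; the halves of a single point are that point. The steps are numbered as in [6].

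**SIT ALGORITHM**

*Step 0.* If a nonisolated feasible point $\bar x$ is given, take it as the incumbent and put $\gamma=f(\bar x)-\varepsilon$. Otherwise put $\gamma=f(b)$. Start with an empty list $\mathcal R$, the single new box $[a,b]$, and $k=1$.

*Step 1.* Replace each new box by its reduction, deleting it if this is empty. Compute a valid bound for each remaining new box, and delete the box if the bound is negative.

*Step 2.* Add the surviving new boxes to $\mathcal R$.

*Step 3.* If $\mathcal R$ is empty, stop.

*Step 4.* Select a box $M_k=[p^k,q^k]\in\mathcal R$ with the greatest bound $\beta_k$.

*Step 5.* If $\beta_k<\varepsilon$, stop.

*Step 6.* If $f(p^k)\le\gamma$, let $x^k$ be the last point with $f\le\gamma$ on the segment from $p^k$ to $q^k$. If moreover $g(x^k)>0$, choose a new incumbent as follows and put $\gamma=f(\bar x)-\varepsilon$:

- if $g(p^k)>0$, take $\bar x=p^k$;
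- otherwise take a nonisolated feasible point $\bar x$ of the segment from $p^k$ to $x^k$. The last zero of $g$ on this segment is one, since $g>0$ beyond it.

*Step 7.* Remove $M_k$ from $\mathcal R$ and bisect it. Its halves are the new boxes. Increase $k$ by one and go to Step 1.

**Remark 1.** Step 6 spells out two conventions implicit in [6]: $\gamma$ follows the incumbent, and $x^k$ is sought inside $M_k$, the step being skipped if there is no such point. It also makes a correction. The printed rule takes $\bar x=p^k$ even when $g(p^k)=0$, and does not say which zero to take when $g(p^k)<0$. It can therefore select an isolated point (Example 1). For the printed rule, the proof below gives every conclusion except that $\bar x$ is nonisolated.

Call a box $[p,q]$ *small* if

$$(u_j+v_j)(q)-(u_j+v_j)(p)<\varepsilon,\qquad j=1,\dots,m.\tag{4}$$

**Lemma 1.** *When a small box is bisected, both halves are deleted in the next Step 1.*

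*Proof.* Let the box be $M_k=[p,q]$. By monotonicity, (4), (3) and Step 5, for all $x\in M_k$ and all $j$,

$$u_j(x)-v_j(x)\ \ge\ u_j(p)-v_j(q)\ >\ u_j(q)-v_j(p)-\varepsilon\ \ge\ \beta_k-\varepsilon\ \ge\ 0.$$

Thus $g>0$ on $M_k$. So either $f(p)>\gamma$ already, or Step 6 makes $p$ the incumbent, after which $f(p)>\gamma$. Both halves have lower corners $\ge p$, and (2) deletes them. □

**Proposition 1** (Tuy [6, Proposition 2]). *With any exhaustive bisection rule and any valid bounds, the algorithm above stops after finitely many iterations. If it then has an incumbent, this is an essential ε-optimal solution of* (Q). *If it has none,* (Q) *is infeasible (hence essentially infeasible) when the stop occurs in Step 3, and ε-essentially infeasible when it occurs in Step 5.*

*Proof.* The bisected boxes form a rooted tree in which each box has at most two children. If the tree were infinite, repeatedly passing to a child with infinitely many descendants would give an infinite branch (König's argument). This branch shrinks to a point, so by continuity it contains a small box. But a small box has no child, by Lemma 1. Hence the algorithm stops.

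The level $\gamma$ never increases, because a new incumbent satisfies $f(\bar x)\le f(x^k)\le\gamma$. Let $\gamma^*$ be its final value. A point $x\in B_{\gamma^*}$ belongs to $B_\gamma$ throughout the run. By (2) and (3) it is never discarded, and at every Step 3 it lies in a listed box with bound at least $g(x)$. Consequently

$$B_{\gamma^*}=\emptyset\ \text{ after a stop in Step 3},\qquad g<\varepsilon\text{ on }B_{\gamma^*}\ \text{ after a stop in Step 5}.$$

If there is an incumbent, it is feasible and nonisolated by construction, and $\gamma^*=f(\bar x)-\varepsilon$, so either alternative gives (1). If there is none, then $\gamma^*=f(b)$ and $B_{\gamma^*}$ is the whole feasible set, which gives the last assertion. □

**Remark 2.** The infinite branch is also needed in [6], where it is implicit in the claim that the selected boxes converge to a point. Lemma 1 replaces the rest of that termination argument: the count of improvements, the passage to a fixed incumbent, and the limits of $\beta_k$ and $g(x^k)$. We have also dispensed with the auxiliary problem $(\mathrm Q^*/\gamma)$ of [6], the proposition relating it to (Q), and assumptions (5) and (7) of that paper.

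## 5 Extension

**I.** For standard bisection and Lipschitz data, the infinite branch can be replaced by a count. Suppose that

$$(u_j+v_j)(q)-(u_j+v_j)(p)\le L\|q-p\|_\infty\qquad(a\le p\le q\le b,\ j=1,\dots,m).\tag{5}$$

If $a\ge0$ and $u_j,v_j$ are polynomials with nonnegative coefficients, the mean value theorem gives (5) with $L=\max_j\sum_i\partial_i(u_j+v_j)(b)$. Put $d=\|b-a\|_\infty$.

**Proposition 2.** *Under* (5) *and with standard bisection, the algorithm performs at most $2\max\{1,\,2Ld/\varepsilon\}^n$ iterations, whatever the continuous increasing function $f$.*

*Proof.* Suppose no edge of a box is longer than $\ell$. Reduction lengthens no edge, so each generation lowers the number of edges longer than $\ell/2$ until none is left. This takes at most $n$ generations.

Let $r\ge0$ be the least integer with $2^r>Ld/\varepsilon$. With the root at depth $0$, a box at depth $nr$ has edges of length at most $2^{-r}d$, and is therefore small. By Lemma 1, at most $2^{nr+1}-1$ boxes are bisected. Every iteration but the last bisects one box, and $2^r\le\max\{1,2Ld/\varepsilon\}$. □

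**II.** The proof never uses the size of an improvement, so the objective tolerance can be removed. Modify the algorithm as follows:

- put $\gamma=f(\bar x)$, or $\gamma=+\infty$ while there is no incumbent;
- replace "$\le\gamma$" by "$<\gamma$" in $B_\gamma$, in admissibility and in Step 6;
- take $x^k=p^k$ in Step 6.

Then (2) and the proof of Lemma 1 hold with $f(p)\ge\gamma$ in place of $f(p)>\gamma$. The proofs of both propositions carry over with the new values of $\gamma^*$. A final incumbent now satisfies

$$f(\bar x)\le\inf\{f(x)\mid g(x)\ge\varepsilon,\ x\in[a,b]\}.$$

For this variant $f$ must be increasing but need not be continuous. The count of improvements in [6] does not apply to it, since the gains can be arbitrarily small.

## 6 Illustrative Examples

In both examples $n=m=1$, $[a,b]=[0,1]$, $f(x)=x$ and $\beta=G$. There is no initial incumbent, so $\gamma=1$, and the first reduction leaves $[0,1]$ unchanged.

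**Example 1.** Let $u_1(x)=x^2$, $v_1(x)=x/2$ and $\varepsilon=1/4$. The feasible set is $\{0\}\cup[1/2,1]$. At the first iteration $\beta_1=1$, $x^1=1$, $g(x^1)>0$ and $g(p^1)=0$. The rule printed in [6] sets $\bar x=0$, and the algorithm then stops with this isolated point. Taking the last zero of $g$ gives $\bar x=1/2$, the best nonisolated feasible point. So a correction as in Remark 1 is necessary.

**Example 2.** Let $u_1(x)=\varepsilon x/2$ and $v_1=0$. Every point is feasible, yet $\beta_1=\varepsilon/2$ and the algorithm stops in Step 5 without an incumbent. For such a stop, the words "essentially infeasible" in [6, Proposition 2] must therefore be read as "ε-essentially infeasible", which is what Step 5 of that paper itself reports.

## 7 Conclusion

With exhaustive bisection, the SIT algorithm is finite because it finishes each small box in one iteration. This fact replaces the two-level convergence argument. It also gives an explicit iteration bound under (5) with standard bisection, and shows that a slight variant of the algorithm needs only the tolerance on the constraints.
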